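# A cubic law for the latent dimension of order preserving encoders of sparse data

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommender systems compress sparse feature vectors into dense codes and rank items by latent dot products. We determine, up to logarithmic factors, how many latent dimensions are needed to preserve the original rankings. For binary vectors with $n$ features, at most $k$ of them active, the answer is $\min(n,k^3)$. The lower bound holds for arbitrary nonlinear user and item encoders, with no assumption on margins, norms or precision. There is a phase transition at $k=n^{1/3}$: above this exponent, every order preserving encoder needs $(1-o(1))n$ dimensions. If users have at most $s$ active features and items at most $k$, the answer is $\min(n,\,sk\min(s,k))$. When $s=k$, one shared ReLU, tanh or sigmoid layer is optimal up to logarithmic factors.

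## 1. Introduction

An encoder in a recommender system should shorten its inputs without changing which items each user prefers. [Susman] formalized this through three requirements: dimension reduction, preservation of dot product order, and preservation of non-zero vectors. That work proves that an encoder meeting all three on $\mathbb R^n$ cannot vanish at the origin, and recommends sigmoid-like latent activations on this basis. It leaves open when a useful encoder of this kind exists for the sparse data that motivate the problem.

The same question arises in text retrieval. [Luan] showed that a random projection with $O(sk\log(1/\beta))$ rows orders a given pair of $k$-sparse binary items correctly for a given $s$-sparse binary query, with probability $1-\beta$. For $s=k$, a union bound preserves all rankings in dimension $O(k^3\log n)$. Those authors point out that lower bounds for approximating dot products [Larsen, Alon–Klartag] do not settle the matter, because a nonlinear encoder might preserve order while greatly distorting values.

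For order alone, the best earlier lower bound we know is the linear one given by shattering. It has the right order when one side consists of single features, the setting of [Weller, Bangachev]. Even for approximating values, the near-identity bound of [Alon] gives only about $k^2$. Other recent lower bounds concern specially constructed triplet instances [Arvanitakis] or multi-vector similarities [Jayaram, Agarwal]. Nonlinear encoders can be surprisingly strong: the determinant method of [Göös] removes all dependence on $n$, at a cost exponential in $k$.

In this work we show that the true exponent is three. We first prove that order preservation in low dimension forces the scores to be numerically well behaved near some level of overlap. From these scores we extract a low rank matrix of interactions between features. Low rank forces its random submatrices to have large nuclear norm, while bounded scores force that norm to be small. The latter step adapts the polynomial approximation ideas of [Pisier] and [Razborov]. We then return to the choice of activation.

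## 2. Desired mathematical behavior

We identify binary vectors with subsets of $[n]$, so that $\langle x,u\rangle=|x\cap u|$. Fix $1\le s,k\le n$. A *user* is a set of size at most $s$, and an *item* is a set of size at most $k$. Let $f$ and $g$ be arbitrary maps from users and items to $\mathbb R^m$, and write $F(x,u)=\langle f(x),g(u)\rangle$. We ask for the following.

1. The dimension $m$ is as small as possible.

2. For every user $x$ and all items $u,v$,
$$|x\cap u|<|x\cap v|\implies F(x,u)<F(x,v).$$

   We call a user *served* if this holds for all $u,v$. Ties may be broken arbitrarily. We use strict inequalities because the non-strict version in [Susman] is satisfied by a constant encoder.

3. If $x\ne\emptyset$, then $f(x)\neq0$.

   This now follows from the second property.

Let $M(n,s,k)$ be the least $m$ for which every user can be served, and put
$$r=\min(s,k),\qquad R=\max(s,k).$$
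By restriction, $M$ is nondecreasing in each argument. A lower bound on $M$ also applies to shared encoders, to real-valued sparse inputs, and to latent cosine similarity. It applies to latent Euclidean distance with the loss of one dimension.

## 3. Results

The letters $C,c$ denote positive absolute constants that may change between occurrences. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. A *$p$-random* set contains each element independently with probability $p$.

Fix $0<\delta\le1/2$ and a sufficiently large absolute constant $C_1$. Put
$$D=\lceil C_1\log^2(2n)\rceil,\qquad p=\frac{s}{4n},\qquad q=\frac{k}{4n},\qquad d=m+1.$$
Until the end of Proposition 1, the constants $C,c$ do not depend on $C_1$, and we assume
$$sk\le n,\qquad r\ge\delta^{-2}D^3,\qquad m\le(1-\delta)n. \tag{1}$$
Set $Q=n^3$ and $L=2\lceil5\log_2Q\rceil$. Then $n$ is large, $d\le n$, and $100L\le D\le r$.

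Call a served user $x$ *calibrated* if there are a *core* $Y\subseteq x$ with $|Y|<3L$ and an increasing affine rescaling $\tilde F(x,\cdot)$ of $F(x,\cdot)$ with two properties.

**(A)** If $u\supseteq Y$, $|u|<k$ and $|x\cap u|=|Y|+j$, then $0\le\tilde F(x,u)\le6\cdot2^{\min(j,L)}$.

**(B)** Let $w$ be a $q$-random subset of $[n]\setminus x$, conditioned on $|w|\le k/2$. For every $a\in x\setminus Y$,
$$\mathbb E\big[\tilde F(x,Y\cup\{a\}\cup w)-\tilde F(x,Y\cup w)\big]\ge1.$$

**Lemma 1.** *If $8L\le t\le s$, then at most a $3/n^2$ fraction of the $t$-sets are served but not calibrated.*

*Proof.* For a served $t$-set $x$ and $j\le4L+1$, let $\alpha_j=\alpha_j(x)$ be the least score of an item with overlap $j$. Let $\beta=\beta(x)$ be the largest score of an item of size less than $k$. Then $\alpha_0<\dots<\alpha_{4L+1}\le\beta$, and an item scores at least $\alpha_j$ exactly when its overlap is at least $j$. We first show that few served users violate either of
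$$\beta-\alpha_1\le Q(\beta-\alpha_L),\qquad \beta-\alpha_L\le Q(\alpha_{2L}-\alpha_L). \tag{2}$$

For the first inequality, choose subsets $A_1,\dots,A_Q$ of an $8L$-set $Z$ with $|A_h\setminus A_l|\ge L$ for all $h\ne l$. Uniformly random subsets work with positive probability, since $Q^2e^{-L/4}<1$. Extend $A_h$ outside $Z$ to a $t$-set $x_h$, and put $u_l=Z\setminus A_l$. Apply one uniformly random permutation of $[n]$ to all these sets.

Consider the matrix $\beta(x_h)-F(x_h,u_l)$, with both indices restricted to served violators. Its rank is at most $d$. In each row, the diagonal entry exceeds $\beta-\alpha_1$ and the other entries lie in $[0,\beta-\alpha_L]$. The matrix is therefore strictly diagonally dominant, so there are at most $d$ such indices. Each $x_h$ is uniform, so served violators have density at most $d/Q$.

For the second inequality, choose a uniform $L$-set $Z$. Given $Z$, choose independent uniform $t$-sets $x_1,\dots,x_Q$ containing it. For each served $x_h$, choose an item $u_h\supseteq Z$, depending only on $Z$ and $x_h$, with $F(x_h,u_h)\ge\beta(x_h)$. If $t\ge k$, any $k$-subset of $x_h$ containing $Z$ works. If $t<k$, take a maximizer in the definition of $\beta$, which must contain $x_h$. For unserved users put $u_h=Z$.

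For $h\neq l$, conditional independence gives
$$\mathbb P(|x_h\cap u_l|\ge2L)\le\binom kL(t/n)^L\le1/L!.$$
Outside an event of probability $Q^2/L!$, all these overlaps lie in $[L,2L)$. Then $F(x_h,u_l)-\alpha_L(x_h)$ is strictly diagonally dominant on the served violators, so again there are at most $d$ of them. The total exceptional density in (2) is at most $2d/Q+Q^2/L!\le3/n^2$.

Now let a served user satisfy (2), and put $\Delta_j=\alpha_{j+1}-\alpha_j$. Since $Q^2L\le2^{L/2}$, some $j_0\in[L,2L)$ has $\Delta_{j_0}\ge2^{-L/2}(\beta-\alpha_1)$. Choose $i\in[1,4L]$ maximizing $2^{-|i-j_0|}\Delta_i$. As $\Delta_i\le\beta-\alpha_1$, we have $|i-j_0|\le L/2$. Moreover,
$$\beta-\alpha_1\le2^{L/2}\Delta_i,\qquad \Delta_j\le2^{|j-i|}\Delta_i\quad(1\le j\le4L). \tag{3}$$

With $w$ as in (B), let $\mu_j$ be the minimum of $\mathbb EF(x,Y\cup w)$ over $j$-subsets $Y$ of $x$. Then $\alpha_j\le\mu_j<\alpha_{j+1}$, so $\mu_{i+1}-\mu_{i-1}\ge\Delta_i$. Choose $i'\in\{i-1,i\}$ with $\mu_{i'+1}-\mu_{i'}\ge\Delta_i/2$. Let $Y$ attain $\mu_{i'}$, and set $\tilde F=2(F-\alpha_{i'})/\Delta_i$. This gives (B).

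For $j\le L$, property (A) follows from $\Delta_{i-1}+\dots+\Delta_{i+j}\le3\cdot2^j\Delta_i$. For $j>L$, it follows from the first bound in (3). ∎

For Lemmas 2–5, suppose that a $p$-random subset of $[n]$ is a served user with probability at least $1/n$. Its size is below $8L$ with probability at most $e^{-s/32}\le n^{-2}$. It is therefore calibrated with probability at least $1/(2n)$.

Fix a core and a rescaling for each calibrated user. Since $\sum_{|Y|<3L}p^{|Y|}\le s^{3L}$, some set $Y$ satisfies
$$\theta:=\mathbb P(x\text{ is calibrated with core }Y\mid x\supseteq Y)\ge s^{-3L}/(2n).$$
Put $\Omega=[n]\setminus Y$. Unless stated otherwise, $x$ and $u$ now denote independent $p$-random and $q$-random subsets of $\Omega$.

Let $\omega(x)=1/\theta$ if $x\cup Y$ is calibrated with core $Y$, and let $\omega(x)=0$ otherwise. Thus $\mathbb E\omega=1$, and $|x|\le s$ wherever $\omega>0$. Define
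$$G(x,u)=\omega(x)\tilde F(x\cup Y,u\cup Y)$$
when $\omega(x)>0$ and $|u\cup Y|<k$, and set $G=0$ elsewhere. The matrix $G$ has rank at most $d$. By (A) and the choice of $D$,
$$0\le G(x,u)\le6\,\omega(x)2^{\min(|x\cap u|,L)},\qquad \max\big(n,\ \sup\omega,\ \sqrt d\,\sup G\big)\le e^D. \tag{4}$$

Write $\partial_aG(x,u)=G(x\cup\{a\},u)-G(x\setminus\{a\},u)$, and define $\partial'_b$ in the same way for the second argument. The *interaction matrix*
$$H_{ab}=\mathbb E\,\partial_a\partial'_bG\qquad(a,b\in\Omega)$$
has rank at most $d$, and its entries have absolute value at most $2e^D$.

**Lemma 2.** *We have $H_{aa}\ge1/16$ for all but $\delta n/16$ elements $a\in\Omega$.*

*Proof.* Put $h_a(x)=\mathbb E_u\partial'_aG(x,u)$, so that
$$H_{aa}=\mathbb E[h_a\mid a\in x]-\mathbb E[h_a\mid a\notin x].$$

Suppose $a\in x$ and $\omega(x)>0$, and write $w=u\setminus\{a\}$. The event $|w|>k/2$ has probability at most $e^{-k/12}$. By (4), it contributes at least $-\omega(x)/4$ to $h_a(x)$. Outside this event, $\partial'_aG>0$ by order preservation. The event that $|w|\le k/2$ and $w\cap x=\emptyset$ has probability at least $1-sq-e^{-k/12}\ge1/2$. On it, (B) gives a conditional mean of at least $\omega(x)$. Hence $h_a(x)\ge\omega(x)/4$ whenever $a\in x$.

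Let $B=\{a:\mathbb E[\omega\mid a\in x]<1/2\}$. Jensen's inequality for the density $\omega$ gives
$$e^{-p|B|/2}\le\mathbb E\big[\omega e^{-|x\cap B|}\big]\le e^De^{-(1-1/e)p|B|}.$$
Thus $|B|\le32nD/s$. Outside $B$, we have $\mathbb E[h_a\mid a\in x]\ge1/8$.

Bessel's inequality for the standardized coordinates of $u$ gives
$$q(1-q)\sum_ah_a(x)^2\le\mathbb E_uG(x,u)^2\le36\,\omega(x)^2(1+3q)^s\le C\omega(x)^2.$$
Consequently $\sum_a\mathbb E|h_a|\le Cn/\sqrt k$. So $|\mathbb E[h_a\mid a\notin x]|\le1/16$ for all but $Cn/\sqrt k$ elements. By (1), the two exceptional sets together have size at most $\delta n/16$. ∎

To bound the rest of $H$, we introduce correlation between users and items and differentiate in its strength. Under any product of a user distribution and an item distribution, the singular value decomposition and (4) give
$$G(x,u)=\sum_{l\le d}\sigma_l\phi_l(x)\chi_l(u),\qquad\|\phi_l\|_{L^2}=\|\chi_l\|_{L^2}=1,\qquad\sum_l|\sigma_l|\le e^D. \tag{5}$$
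This will let us apply the next lemma.

**Lemma 3.** *Let $\Phi(\rho)=\sum_{j\ge0}c_j\rho^j$ with $\sum_j|c_j|\le e^D$, and let $0<\rho_0\le1/3$. Then*
$$|c_1|\le\frac{2D^2}{\rho_0}\Big(1+\sup_{[0,\rho_0]}|\Phi|\Big).$$

*Proof.* Truncating at degree $D$ changes $\Phi$ by at most $1$ on $[0,\rho_0]$. On this interval, Markov's polynomial inequality states that $\sup|P'|\le(2D^2/\rho_0)\sup|P|$ whenever $\deg P\le D$. ∎

**Lemma 4.** *There is an absolute constant $C_2\ge1$ such that, after deleting at most $\delta n/16$ elements of $\Omega$, all remaining off-diagonal entries satisfy*
$$|H_{ab}|\le\lambda:=C_2D^3/(\delta r).$$

*Proof.* Consider ordered pairs $(a_i,b_i)$ in which all the elements are distinct. Put $\kappa=\min(p,q)-pq\ge r/(8n)$. For $0\le\rho\le1$, give the indicators of $a_i\in x$ and $b_i\in u$ covariance $\rho\kappa$, keeping their marginals. Different pairs and all remaining indicators stay independent. Let $\Phi(\rho)$ be the resulting mean of $G$.

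The density of this law with respect to the product law is $\prod_i(1+\rho\eta\,\xi_{a_i}\xi'_{b_i})$. Here $\xi,\xi'$ are the standardized indicators, and $\eta=\kappa/\sqrt{p(1-p)q(1-q)}\le1$. Expand the product and use (5), Cauchy–Schwarz and Bessel's inequality. The coefficients of $\Phi$ then satisfy
$$\sum_j|c_j|\le e^D,\qquad c_1=\kappa\sum_iH_{a_ib_i}.$$

Given $x$, the coordinates of $u$ are independent. Coordinate $b_i$ has mean $q+\rho\kappa/p$ if $a_i\in x$, and all other means are at most $q$. Therefore
$$\mathbb E\big[2^{|x\cap u|}\mid x\big]\le e^{q|x|+\rho W(x)},\qquad W(x)=\frac\kappa p\,\#\{i:a_i,b_i\in x\}.$$
Since $\kappa/p\le1$, we have $\mathbb Ee^W\le(1+2p\kappa)^{n/2}\le e^{npq}\le2$. For $\rho\le1/D$, Jensen's inequality gives
$$\mathbb E[\omega e^{\rho W}]\le(\mathbb E[\omega e^W])^\rho\le2e.$$
Hence $|\Phi|\le C$ on $[0,1/D]$, and Lemma 3 yields
$$\Big|\sum_iH_{a_ib_i}\Big|\le CD^3n/r.$$

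For large $C_2$, a maximal family of disjoint pairs with $H_{ab}>\lambda$ thus has at most $\delta n/64$ members. The same holds for $H_{ab}<-\lambda$. Delete the endpoints of both families. ∎

Next let $S,T\subseteq\Omega$ be independent $2p$-random and $2q$-random sets. Generate $x$ and $u$ as independent uniform subsets of $S$ and $T$. Define the $S\times T$ matrix
$$H^{S,T}_{ab}=\mathbb E[\partial_a\partial'_bG\mid S,T].$$
The quantity $\partial_a\partial'_bG$ depends only on $x\setminus\{a\}$ and $u\setminus\{b\}$. So every fixed matrix $K$ satisfies
$$\mathbb E\langle H^{S,T},K[S,T]\rangle=4pq\,\langle H,K\rangle, \tag{6}$$
where $K[S,T]$ denotes a submatrix and the inner product is entrywise.

**Lemma 5.** *We have $\mathbb E\|H^{S,T}\|_*\le CD^2$.*

*Proof.* Fix $S,T$. Choose $O$ with $\|O\|\le1$ and $\langle H^{S,T},O\rangle=\|H^{S,T}\|_*$. Let $z\in\mathbb R^S$ and $z'\in\mathbb R^T$ be jointly Gaussian, each standard, with cross-covariance $\rho O$. Set $x=\{a:z_a>0\}$ and $u=\{b:z'_b>0\}$. Let $\Phi(\rho)$ be the resulting mean of $G$.

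In singular vector coordinates for $O$, the Gaussians form independent pairs with correlations $\rho o_i$, where $0\le o_i\le1$. Any remaining coordinates are independent. Apply (5) with the uniform distributions on subsets of $S$ and $T$, and expand in orthonormal Hermite polynomials in these coordinates:
$$\Phi(\rho)=\sum_l\sigma_l\sum_\nu\hat\phi_l(\nu)\hat\chi_l(\nu)\prod_i(\rho o_i)^{\nu_i}.$$
Here $\nu$ ranges over multi-indices on the paired coordinates. Cauchy–Schwarz gives $\sum_j|c_j|\le e^D$. Since $\mathbb E[z_a\mathbf 1_{z_a>0}]=(2\pi)^{-1/2}$,
$$c_1=\sum_{a,b}O_{ab}\,\mathbb E_{\rho=0}[z_az'_bG]=\frac1{2\pi}\|H^{S,T}\|_*.$$

For every $\rho$, the set $x$ is a uniform subset of $S$, and $u\subseteq T$. Thus (4) gives
$$|\Phi(\rho)|\le6\,\mathbb E\big[\omega(x)2^{|x\cap T|}\mid S,T\big].$$
The right side does not depend on $\rho$, and its mean over $S,T$ is at most $6(1+2q)^s\le C$. Apply Lemma 3 with $\rho_0=1/3$ and average. ∎

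We also need an estimate for random submatrices of a standard kind; compare [Rudelson].

**Lemma 6.** *Suppose each row and column of $K\in\mathbb R^{\Omega\times\Omega}$ has squared Euclidean norm at most $\ell$, and $|K_{ab}|\le\tau$ for all $a,b$. With probability at least $1-e^{-8D}$,*
$$\|K[S,T]\|\le C\Big(\sqrt{pq}\,\|K\|+\sqrt{D\ell R/n}+D\tau\Big).$$

*Proof.* We use the following form of the matrix Chernoff bound [Tropp]. For independent positive semidefinite $N\times N$ matrices $X_i$ with $\|X_i\|\le B$,
$$\mathbb P\Big(\big\|\textstyle\sum_iX_i\big\|>e^2\big\|\sum_i\mathbb EX_i\big\|+tB\Big)\le Ne^{-t}.$$
Take $t=10D$. Sampling the rows gives $\|K[S,\Omega]\|^2\le C(p\|K\|^2+D\ell)$. The scalar case shows that every column of $K[S,\Omega]$ has squared norm at most $C(p\ell+D\tau^2)$. Sampling these columns gives
$$\|K[S,T]\|^2\le C\big(pq\|K\|^2+D(p+q)\ell+D^2\tau^2\big).$$
The total failure probability is at most $3ne^{-10D}\le e^{-8D}$. ∎

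Combining the lemmas gives a lower bound even for serving a small fraction of the users.

**Proposition 1.** *Assume (1). If a $p$-random subset of $[n]$ is a served user with probability at least $1/n$, then*
$$m+1\ge c\,\delta^4r^2R/D^7.$$

*Proof.* Lemmas 2 and 4 give $A\subseteq\Omega$ with $|A|\ge(1-\delta/4)n$, on which $H_{aa}\ge1/16$ and $|H_{ab}|\le\lambda$ for $a\ne b$.

We first remove unusually influential columns, using a determinant potential in the spirit of [Dunagan]. For the current set $A$, write
$$V=H[\Omega,A],\qquad\Gamma_A=n^2V^\top V,\qquad K=I-(I+\Gamma_A)^{-1}.$$
Cramer's rule gives
$$\det(I+\Gamma_{A\setminus\{b\}})=(1-K_{bb})\det(I+\Gamma_A).$$
The determinant is initially at most $(1+4n^4e^{2D})^d\le e^{8Dd}$, and it is always at least $1$. Put $\ell=32Dd/(\delta n)$. As long as some $K_{bb}>\ell$, delete $b$ and recompute $K$. There are at most $8Dd/\ell=\delta n/4$ deletions.

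At the end, $|A|\ge(1-\delta/2)n$ and
$$0\preceq K\preceq I,\qquad\operatorname{tr}K\le d,\qquad\sum_bK_{ab}^2\le K_{aa}\le\ell.$$
Also $\|V(I-K)\|\le\sup_{t\ge0}t/(1+n^2t^2)=1/(2n)$. Hence $|\operatorname{tr}(H[A,A](I-K))|\le1/2$, which gives
$$\sum_{a\ne b\in A}H_{ab}K_{ab}\ge\sum_{a\in A}H_{aa}(1-K_{aa})-\frac12\ge\frac{|A|-d}{16}-\frac12\ge\frac{\delta n}{64}.$$

Put $\tau=128\lambda\ell/\delta$. Obtain $K'$ from $K$ by setting to zero the diagonal and all entries of absolute value greater than $\tau$. Extend it by zero to $\Omega\times\Omega$. In each row or column, the removed off-diagonal entries have absolute sum at most $\ell/\tau$. They contribute at most $n\lambda\ell/\tau=\delta n/128$ to the sum above, and they form a matrix of norm at most $\ell/\tau$. Therefore
$$\langle H,K'\rangle\ge\frac{\delta n}{128},\qquad\|K'\|\le2+\frac\ell\tau\le\frac{3\delta^2r}{D^3}.$$

Apply (6) to $K'$, and bound the inner product by Lemmas 5 and 6. The exceptional event in Lemma 6 contributes at most $2n^2e^De^{-8D}\le n^{-2}$. We obtain
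$$\frac{\delta rR}{512\,n}\le CD^2\left(\frac{\sqrt{rR}}{n}\cdot\frac{\delta^2r}{D^3}+\sqrt{\frac{D\ell R}{n}}+D\tau\right)+\frac1{n^2}.$$
The first term is at most $C\delta^2rR/(Dn)$. For large $C_1$, both it and $n^{-2}$ can be absorbed into the left side. Substituting for $\ell$ and $\tau$ leaves
$$\delta rR\le C\left(D^3\sqrt{\frac{Rd}{\delta}}+\frac{D^7d}{\delta^3r}\right).$$
Thus $d\ge c\delta^3r^2R/D^6$ or $d\ge c\delta^4r^2R/D^7$. Either proves the claim. ∎

We can now remove assumption (1) and prove the main result.

**Proposition 2 (the cubic law).** *There are absolute constants $C,c>0$ such that, for all $1\le s,k\le n$,*
$$\frac{c\,\min(n,r^2R)}{\log^{14}(2R)}\ \le\ M(n,s,k)\ \le\ \min\big(n,\ Cr^2R\log(2n)\big).$$
*Moreover, for $0<\delta\le1/2$,*
$$r^2R\ge n\big(\log(2n)/\delta\big)^C\implies M(n,s,k)>(1-\delta)n.$$

*Proof.* *Upper bound.* The identity map gives $M\le n$. By [Garnaev], for each $m<n$ there is an $m$-dimensional subspace $E\subset\mathbb R^n$ such that
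$$\operatorname{dist}_\infty(y,E)\le C\sqrt{\log(en/m)/m}\,\|y\|_2\qquad\text{for all }y\in\mathbb R^n.$$
With $m=O(r^2R\log(2n))$, every $R$-sparse binary vector has an approximation in $E$ with coordinate errors at most $1/(3r)$. Encode the side with sparsity $R$ by these approximations, and the other side by orthogonal projection onto $E$. Every score is within $1/3$ of the overlap, so order is preserved.

*Lower bound.* First, $M+1\ge R$. To see this, restrict one side to the singletons in $[R]$ and the other to all subsets of $[R]$. Subtract from each user's scores a threshold strictly separating overlaps $0$ and $1$. The $R$ rows or columns indexed by singletons now display all $2^R$ strict sign patterns, so they are linearly independent. The matrix has rank at most $M+1$.

Put $r'=\min(r,\lfloor\sqrt{n/R}\rfloor)$ and $N=r'^2R$. Then
$$\tfrac14\min(n,r^2R)\le N\le\min(n,R^3).$$
Restrict to $N$ features and sparsities $r',R$. Take $\delta=1/2$ and compute $D$ from $N$, so that $D=O(\log^2(2R))$. If $r'<4D^3$, then $M+1\ge R\ge N/(16D^6)$. Otherwise, either $M>N/2$, or Proposition 1 gives $M+1\ge cN/D^7$. Its probability hypothesis holds because the random set respects the user size limit with probability at least $3/4$. Since $M\ge1$, the lower bound follows.

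*The last assertion.* Compute $D$ from $n$ again, and let $J=\lceil C_3\delta^{-4}D^7\rceil$ for a large absolute constant $C_3$. For large enough $C$, the hypothesis gives $r^2R\ge J^4n$, and hence $n\ge r\ge J^2$.

If $rR\le n$, put $(r',R')=(r,R)$. Otherwise put
$$r'=\min(r,\lfloor\sqrt n\rfloor),\qquad R'=\min(R,\lfloor n/r'\rfloor),$$
so that $r'R'\ge n/4$. In both cases $J\le r'\le R'$, $r'R'\le n$ and $r'^2R'\ge Jn/4$. If $M\le(1-\delta)n$, then Proposition 1 at these sparsities gives
$$n\ge M+1\ge c\delta^4Jn/(4D^7)>n,$$
a contradiction. ∎

In particular, for $k=\lfloor n^\gamma\rfloor$ with $\gamma$ fixed,
$$M(n,k,k)=\begin{cases}n^{3\gamma+o(1)},&0<\gamma\le1/3,\\(1-o(1))\,n,&1/3<\gamma\le1.\end{cases}$$
The bounds of Proposition 2 also hold for the least rank of a matrix that is entrywise within $1/3$ of $|x\cap u|$. Such a matrix preserves order, and our upper bound constructs one.

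We finally compare activations. A *one-layer encoder* has the form $x\mapsto\sigma(Wx+b)$. Part (a) below is a direct consequence of random projection, and Proposition 2 shows that it is nearly optimal. Part (b) combines the construction of [Göös] with the classical finite difference argument for networks [Leshno]. A related contrast between analytic and piecewise linear activations is known for injectivity on multisets [Amir].

**Proposition 3.** *Let $s=k$.*

*(a) For each of ReLU, tanh and sigmoid, a shared one-layer encoder of width $O(\min(n,k^3\log(2n)))$ serves every user.*

*(b) Fix $k\ge2$. Two separate one-layer tanh encoders can serve every user with width bounded independently of $n$, and so can two sigmoid encoders. If the item encoder is a one-layer ReLU encoder, the required width tends to infinity with $n$.*

*Proof.* For the sigmoid $\varsigma$,
$$\varsigma(2y)\varsigma(2z)+\varsigma(-2y)\varsigma(-2z)=\tfrac12(1+\tanh y\tanh z).$$
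So sigmoid encoders reproduce the rankings of tanh encoders at twice the width.

(a) There are at most $(2n)^k$ inputs, each of norm at most $\sqrt k$. The Johnson–Lindenstrauss lemma [Johnson], or the identity map, gives a matrix $P$ of the stated height with $|\langle Px,Pu\rangle-\langle x,u\rangle|\le1/4$ for all inputs. Use
$$\tanh(\eta Px)\qquad\text{or}\qquad\operatorname{ReLU}(\mathbf 1+\eta Px,\ \mathbf 1-\eta Px).$$
After an increasing affine rescaling, the scores converge to $\langle Px,Pu\rangle$ as $\eta\to0$. There are finitely many strict comparisons, so a small $\eta>0$ preserves them all.

(b) By [Göös, Section 3], for each $j\ge1$ there is a linear map $\Pi_j:\mathbb R^n\to\mathbb R^{j\times j}$ such that, for binary $x,u$, we have $\det\Pi_j(x-u)\ne0$ exactly when $|x\triangle u|\ge j$. Interpret this determinant as $1$ for $j\le0$. Let $e_0,\dots,e_k$ be the Lagrange basis polynomials on $\{0,\dots,k\}$. Then
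$$E_t(x,u)=\sum_{i,j=0}^ke_i(|x|)\,e_j(|u|)\big(\det\Pi_{i+j-2t}(x-u)\big)^2$$
is positive if $|x\cap u|\le t$ and zero otherwise. Thus $F=-\sum_{t=0}^k\varepsilon^tE_t$ preserves order for small $\varepsilon>0$.

In each argument, $F$ is a polynomial of degree at most $5k$ in $O(k^3)$ linear forms. Fix an odd integer $h\ge5k$. The $h$-th powers of affine forms span the polynomials of degree at most $h$. Hence $F=\sum_lA_l(x)^hB_l(u)^h$ for affine functions $A_l,B_l$, with the number of terms bounded in terms of $k$.

Choose $b$ with $\tanh^{(h)}(b)\ne0$. As $\eta\to0$,
$$\sum_{i=0}^h(-1)^{h-i}\binom hi\tanh(b+i\eta y)=\eta^h\big(\tanh^{(h)}(b)\,y^h+o(1)\big).$$
Since tanh is odd, the left side is a sum of $2^h$ units, each with coefficient $1$. Substitute $y=A_l(x)$ and $y=B_l(u)$, multiply the two sums, and add over $l$. The result is a dot product of one-layer encoders with $4^h$ units per term. After positive rescaling it converges to $F$, so it preserves order for small $\eta$.

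Now fix $m$, and suppose a ReLU item encoder of width $m$ serves every user. Color each two-element item by its set of active units. For any $N\ge2$ and sufficiently large $n$, Ramsey's theorem gives a set $X$ of size $2N$ whose pairs all have one color. On these pairs the encoder is affine, so $g(\{a,b\})=g_a+g_b$ for suitable vectors $g_a$.

Partition $X$ into two-element users $x_1,\dots,x_N$, and choose $a_i\in x_i$. Among the values $\langle f(x_i),g_b\rangle$ with $b\in X\setminus x_i$, let $y_0$ be the smallest and $y_1,y_2$ the two largest. Order preservation gives $\langle f(x_i),g_{a_i}\rangle+y_0>y_1+y_2$. Subtract $y_0$ from these values and rescale so that the value at $a_i$ is $1$.

Evaluating at $a_1,\dots,a_N$ gives a matrix of rank at most $m+1$ with unit diagonal and entries in $[0,1]$. Each row has at most one off-diagonal entry above $1/2$. Each row is therefore at $\ell_\infty$ distance less than $1/2$ from at most one other row, so at least $N/2$ rows are pairwise $1/2$-separated. Volume comparison in the row space gives $N/2\le5^{m+1}$, which fails for large $N$. ∎

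## 4. Conclusion

On $k$-sparse binary data, preserving all dot product rankings takes $\min(n,k^3)$ latent dimensions, up to logarithmic factors. When $k$ is sufficiently below $n^{1/3}$, ReLU, tanh and sigmoid each achieve dimension reduction, strict order preservation and non-zero codes together. Above this exponent, no architecture saves even a fixed fraction of the coordinates. Smooth activations do have an advantage for separate one-layer encoders when $k$ is fixed and $n$ grows, although our construction places no bound on numerical precision.

We have not optimized the logarithmic factors, and the bounds are asymptotic. They concern rankings of all sparse items, so a restricted catalog or a tolerated error rate may permit smaller codes. The optimal tradeoff between dimension and error rate for nonlinear encoders of sparse data remains to be determined.
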